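# THE MEAN NUMBER OF EXTREMALS OF A DISCRETE INCLUSION WITH SMOOTH SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The support principle was found by Boltianskii [1] for inclusions having local sections. Phạm Hữu Sách [2] proved it for discrete inclusions with a vector-valued criterion, admitting also mappings whose values are convex bodies with a support function smooth in the state. A necessary condition is useful to the extent that few trajectories satisfy it, and here we ask how many do. For an individual problem there is no bound, since a convex set may have arbitrarily many corners. We shall show that there is a bound on average, in which the shape of the convex sets plays no part.

Consider the problem of minimizing $S(x)-\langle v,x\rangle$ subject to $y\in F(x)$, where $x\in R^n$, $y\in R^m$ and $S$ is of class $C^2$. Let the values of $F$ be convex and compact, and let the support function be of class $C^s$ in $x$, uniformly in the direction, with $s>\max(n,2)$. Then the number of solutions of the support principle in the unit cube, integrated over all $y$ and over $|v|\le1$, is at most a constant. This constant depends only on $n,m,s$ and the bounds for the data and their $x$-derivatives (Theorem 3.1). The same is true of the sum $\mathrm b$ of the Betti numbers of the admissible set (Theorem 3.2). In particular, for a polynomial mapping $f$ of degree $D\ge1$ and an arbitrary convex compact set $G$,

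$$\int \mathrm b\big(\{x\in[-1,1]^n: f(x)\in G+y\}\big)\,dy\le C(n,m)\,D^n\,\mathrm{vol}\big(\mathrm{co}\,f([-1,1]^n)-G\big).$$

The order $D^n$ is exact. Both theorems fail for $2<s<n$, and we do not settle the case $s=n$. Discrete inclusions, for which $n$ is replaced by the dimension of the space of trajectories, are treated in §4.

Generic nondegeneracy of extremals is known for finitely many smooth constraints (Spingarn and Rockafellar [3]) and for linear conic problems (Pataki and Tunçel [4]). For semialgebraic data, generic normality is due to Ioffe [5], and generic finiteness to Drusvyatskiy, Ioffe and Lewis [6]. The bound in [6], like the Petrovskii–Oleinik–Milnor–Thom bound for Betti numbers [7], depends on the complexity of the sets involved. Mean values of topological invariants of level sets of smooth single-valued mappings go back to Kronrod and Vitushkin; see [8, 9]. Kinematic formulas [10] give the mean Euler characteristic of intersections of very general sets, the mean being taken over rotations as well as translations. We know of no earlier bound, independent of $G$, for the integral above.

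For bounded multipliers our estimate follows from Minty's parametrization of monotone mappings [11]. The difficulty lies in large multipliers. We handle them by a convex barrier, constructed in §2 by repeated reparametrization in the manner of Yomdin [12]. An auxiliary step, which excludes abnormal extremals, uses the cap coverings of Ewald, Larman and Rogers [13] as they are used in [10].

## §1. NOTATIONS AND DEFINITIONS

We write:

$c(\psi,x)=c^F(\psi,x)=\max\{\langle\psi,y\rangle: y\in F(x)\}$: support function of $F$.

$c_x,\ c_{x\psi},\dots$: partial derivatives.

$D^2U(z)[h]$: second derivative of $U$ at $z$ in the direction $h$.

$\mathrm b(X)$: sum of the dimensions of the Čech cohomology groups of a compact set $X$, over a fixed field.

Integrals of nonnegative functions are upper Lebesgue integrals, and vol is outer Lebesgue measure. The letter $C$ denotes constants depending only on the fixed parameters of the statement being proved. "Bounded" means bounded by such a constant.

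**Definition 1.1.** Let $s=l+\theta$, where $l\ge2$ is an integer and $0<\theta\le1$. Let $\Omega\subset R^n$ be a closed cube, and let $F$ be defined on a neighborhood of $\Omega$, with non-empty convex compact values in $R^m$. We write $F\in\mathcal F^s(\Omega,\Lambda)$ if, on this neighborhood and for every $|\psi|\le1$:

a) the derivatives of $c(\psi,\cdot)$ of orders $0,\dots,l$ are bounded by $\Lambda$;

b) those of order $l$ satisfy a Hölder condition with exponent $\theta$ and constant $\Lambda$.

By the Arzelà–Ascoli theorem these derivatives are continuous in $(\psi,x)$. No smoothness in $\psi$ is assumed, and $F(x)$ may have an empty interior.

**Definition 1.2.** A point $x$ is an *extremal* of the problem

$$\text{minimize } S(x)-\langle v,x\rangle\quad\text{subject to } y\in F(x)\tag{1.1}$$

if there are $\lambda\ge0$ and $\psi\in R^m$, not both zero, such that

$$y\in F(x),\qquad c(\psi,x)=\langle\psi,y\rangle,\qquad c_x(\psi,x)=\lambda(\nabla S(x)-v).\tag{1.2}$$

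It is *abnormal* if one can take $\lambda=0$. We denote by $E(y,v)$ the set of pairs $(x,\psi)\in\Omega\times R^m$ satisfying (1.2) with $\lambda=1$.

**Remark 1.1.** Conditions (1.2) are those of [2, Theorem 3.1] for the mapping $F-y$. They hold at every local minimizer $x_0$, by the usual penalty argument. Indeed, $\frac12\mathrm{dist}^2(y,F(x))$ has the gradient $-c_x(y-y',x)$, where $y'$ is the point of $F(x)$ nearest to $y$. Add $j\,\mathrm{dist}^2(y,F(x))+|x-x_0|^2$ to the criterion, minimize near $x_0$, normalize the multipliers and let $j\to\infty$.

**Example 1.1.** Let $f(x)=(x,x^2)$, let $X\subset[0,1]$ be any non-empty compact set, and put $F(x)=f(x)-\mathrm{co}\,f(X)$. The support function is quadratic in $x$, and the admissible set for $y=0$ is $X$. Thus no bound valid for every $y$ is possible.

## §2. A CONVEX BARRIER FOR THE NEARLY CRITICAL POINTS OF POLYNOMIALS

Let $\mathcal P$ be the Euclidean space of polynomials of degree at most $l$ on $R^n$. Put $Z=\mathcal P\times R^n$, $N=\dim Z$, $I=[0,1]^N$ and

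$$T(R,\varepsilon)=\{(P,t)\in Z: |P|\le R,\ |t|\le R,\ |\nabla P(t)|\le R\varepsilon\}.$$

For $z=(P,t)$ and vectors $h_i=(\dot P_i,\dot t_i)\in Z$, $i=1,2$, put

$$B_z(h_1,h_2)=|\langle\nabla^2P(t)\dot t_1,\dot t_2\rangle|+|\langle\nabla\dot P_1(t),\dot t_2\rangle|.$$

We need two facts about a semialgebraic set $X\subset R^N$ defined by a bounded number of polynomials of bounded degree.

(A) (Yomdin–Gromov lemma [12, 14, 15].) If $X\subset I$ and $\nu$ is a positive integer, then $X$ is the union of the images of at most $C_\nu$ mappings $(0,1)^N\to X$ of class $C^\nu$, whose derivatives up to order $\nu$ are bounded by 1.

(B) (Wongkew [16].) If $X$ lies in a ball of bounded radius and $0<\rho\le1$, then the $\rho$-neighborhood of the boundary of $X$ has volume at most $C\rho$.

**Theorem 2.1.** *Fix $n,l,R$ and $\eta>0$. For every sufficiently small $\varepsilon>0$ there are at most $C\varepsilon^{-\eta}$ open sets $O_i\subset Z$ and convex functions $U_i:Z\to R^1$, with $U_i$ smooth on $O_i$, such that*

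*(a) $\mathrm{vol}\big(T(R,\varepsilon)\setminus\bigcup O_i\big)\le\varepsilon^{N+1}$;*

*(b) $|U_i(P,t)-U_i(\tilde P,\tilde t)|\le C(|P-\tilde P|+\varepsilon|t-\tilde t|)$ on $Z$;*

*(c) $B_z(h_1,h_2)\le D^2U_i(z)[h_1]+D^2U_i(z)[h_2]$ for $z\in O_i$ and all $h_1,h_2$;*

*(d) for $z=(P,t)$ and $\tilde z=(\tilde P,\tilde t)$ in $O_i$,*

$$|\tilde P(\tilde t)-\tilde P(t)-\langle\nabla P(t),\tilde t-t\rangle|\le U_i(\tilde z)-U_i(z)-DU_i(z)(\tilde z-z).$$

**Proof.** We may assume $\eta<1$. Write $u=(\pi,w,t)\in R^N$, where $\pi\in\mathcal P$ has no terms of degree one and $w,t\in R^n$. Put

$$P_u=\pi(\cdot-t)+\varepsilon\langle w,\cdot-t\rangle,\qquad z(u)=(P_u,t),\qquad a(u)=(P_u,\varepsilon t),$$

so that

$$\nabla P_u(t)=\varepsilon w.\tag{2.1}$$

The mappings $z$ and $a$ are polynomial bijections with bounded coefficients. Their Jacobians are $\pm\varepsilon^n$ and $\pm\varepsilon^{2n}$. Moreover, $T(R,\varepsilon)\subset z(I_0)$ for a cube $I_0$ independent of $\varepsilon$.

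*Step 1. Construction of charts.* Put $L=N+2$, $\alpha=\eta/(2N)$ and $\delta=\varepsilon^\alpha$. Choose integers $J$ and then $\nu$ such that

$$2\alpha J>N(2L+4n),\qquad NLJ/\nu\le\eta/2.\tag{2.2}$$

By a chart we mean a polynomial mapping $\chi:R^N\to R^N$. Let $\Delta_j(u)$ be the sum of the squares of the minors of order $j$ of $D(a\circ\chi)(u)$, and let $\bar\Delta_j=\max_I\Delta_j$. Call $\chi$ *thin* if $|\det D\chi|\le\varepsilon^L$ on $I$. For a chart which is not thin, call $u\in I$ *good* if $\Delta_j(u)\ge\delta^2\bar\Delta_j$ for all $j=1,\dots,N$.

We construct charts of generations $0,\dots,J$, all with bounded degrees and coefficients. Generation 0 consists of an affine mapping of $I$ onto $I_0$. Thin charts have no successors. If $\chi$ is not thin, apply (A) to each of the sets

$$X_j=\{u\in I:\Delta_j(u)<\delta^2\bar\Delta_j\}.$$

Divide the domain of each resulting mapping into cubes of side comparable to $\varepsilon^{L/\nu}$. On each cube replace the mapping by its Taylor polynomial of degree $\nu-1$, and rescale the cube to $I$. This gives at most $C\varepsilon^{-NL/\nu}$ polynomial mappings $\tau$ with bounded coefficients. Each $\tau(I)$ lies within $C\varepsilon^L$ of $X_j$, and $X_j$ lies within $C\varepsilon^L$ of $\bigcup\tau(I)$. The successors of $\chi$ are the charts $\chi\circ\tau$.

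A polynomial $\Delta_i$ of bounded degree has Lipschitz constant at most $C\bar\Delta_i$ near $I$. By the Cauchy–Binet formula, passing to a successor associated with $X_j$ therefore multiplies $\bar\Delta_j$ by at most $C\delta^2$, and every other $\bar\Delta_i$ by at most $C$. Hence $\prod_j\bar\Delta_j\le C\delta^{2J}$ in generation $J$. On the other hand, a chart which is not thin satisfies

$$C\bar\Delta_j\ge\bar\Delta_N\ge\varepsilon^{2L+4n},\qquad j=1,\dots,N.$$

By (2.2), all charts of generation $J$ are thin when $\varepsilon$ is small, and there are at most $C\varepsilon^{-\eta/2}$ charts in all.

For a thin chart, $\mathrm{vol}\,\chi(I)\le\varepsilon^L$. By (B), applied to the sets $\tau(I)$, the part of $X_j$ which they do not cover has volume at most $C\varepsilon^L$ times their number. Consequently the images of good points cover $I_0$ up to a set of volume $C\varepsilon^{L-\eta/2}\le\varepsilon^{N+1}$.

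It now suffices to do the following for each good point $u_0$ of a chart $\chi$: construct a pair $(O,U)$ satisfying (b)–(d), such that $O$ contains the image under $z\circ\chi$ of the ball of radius $\delta/C$ about $u_0$. Indeed, $C\delta^{-N}=C\varepsilon^{-\eta/2}$ such balls cover the good points of $\chi$.

*Step 2. Construction of $U$.* Apply Lemma 2.1, proved below, to $a\circ\chi$ at $u_0$. It gives a mapping $\Gamma$ and numbers $\sigma_1\ge\dots\ge\sigma_N>0$. Put

$$\hat a=a\circ\chi\circ\Gamma,\qquad q(\xi)=\sum\sigma_i\xi_i^2.$$

If $\varphi$ is as in part (c) of the lemma, Taylor's formula gives for $\hat\varphi=\varphi\circ\Gamma$

$$|\hat\varphi(\tilde\xi)-\hat\varphi(\xi)-D\hat\varphi(\xi)(\tilde\xi-\xi)|\le C\delta^{-1}q(\tilde\xi-\xi).\tag{2.3}$$

This applies in particular to the components of $\hat a$.

The matrix with rows $\sigma_i^{-1}\partial_i\hat a(\xi)$ is orthogonal at $\xi=0$, and its derivatives are bounded by $C/\delta$. Hence, for $|\xi|<\delta/C$, the equations

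$$\langle\zeta(\xi),\partial_i\hat a(\xi)\rangle=2\sigma_i\xi_i,\qquad i=1,\dots,N,$$

have a unique solution, and $|\zeta(\xi)|\le4|\xi|$. By (2.3),

$$q(\tilde\xi)-q(\xi)-\langle\zeta(\xi),\hat a(\tilde\xi)-\hat a(\xi)\rangle\ge(1-C|\xi|/\delta)\,q(\tilde\xi-\xi)\ge\tfrac12q(\tilde\xi-\xi)\tag{2.4}$$

for $\xi,\tilde\xi$ in a smaller open ball $V$ about 0, still of radius $\delta/C$. Adding (2.4) to the same inequality with $\xi,\tilde\xi$ interchanged shows that $\hat a$ is injective on $V$. Thus $\xi$ is a system of coordinates on the open set $O=z(\chi(\Gamma(V)))$, which is large enough by part (a) of the lemma. Define

$$U(P,t)=\frac{C_0}{\delta}\,\sup_{\xi\in V}\big[q(\xi)+\langle\zeta(\xi),(P,\varepsilon t)-\hat a(\xi)\rangle\big].$$

This function is convex and satisfies (b). By (2.4) it equals $C_0\delta^{-1}q(\xi)$ on $O$, where

$$U(\tilde z)-U(z)-DU(z)(\tilde z-z)\ge\frac{C_0}{2\delta}\,q(\tilde\xi-\xi).\tag{2.5}$$

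In particular $D^2U(z)[h]\ge C_0\,q(\dot\xi)$ if $h=\sum\dot\xi_i\,\partial z/\partial\xi_i$.

*Step 3. Proof of (c) and (d).* By (2.1), the function $\phi(P,t)=P(t)$ has the differential

$$d\phi=(dP)(t)+\langle w,d(\varepsilon t)\rangle=\langle\omega,da\rangle,$$

where $\omega(u)$ is a polynomial mapping with bounded coefficients. For fixed $z\in O$, the function $\phi-\phi(z)-D\phi(z)(\cdot-z)$ has a differential of the same form, and vanishes at $z$ together with this differential. Its absolute value at $\tilde z$ is the left side of (d). So (d) follows from (2.3) and (2.5) if $C_0$ is large.

Denote by $P_i,t_i,w_i$ the derivatives of $P,t,w$ with respect to $\xi_i$, and put $H=\nabla^2P(t)$. Lemma 2.1 and (2.1) give

$$|P_i|+\varepsilon|t_i|\le C\sigma_i,\qquad |t_i|+|w_i|\le C,\qquad Ht_i+\nabla P_i(t)=\varepsilon w_i.$$

With $|H|=(H^2)^{1/2}$ we obtain

$$\langle|H|t_i,t_i\rangle\le|Ht_i|\,|t_i|\le C(\sigma_i+\varepsilon)|t_i|\le C\sigma_i.$$

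Hence $|\langle Ht_i,t_j\rangle|\le C\sqrt{\sigma_i\sigma_j}$, by the Cauchy–Schwarz inequality.

Next, $|\langle\nabla P_i(t),t_j\rangle|$ is at most $C\sigma_i$. Since $\nabla P_i(t)=\varepsilon w_i-Ht_i$, it is also at most $C\sigma_j+C\sqrt{\sigma_i\sigma_j}$. Using the first bound if $\sigma_i\le\sigma_j$, and the second otherwise, we see that it is at most $C\sqrt{\sigma_i\sigma_j}$. Expanding $h_1,h_2$ in the basis $\partial z/\partial\xi_i$, we obtain (c) for large $C_0$. The theorem is proved.

**Corollary 2.1.** *Fix $n,l,R$ and $\eta>0$. For $0<\varepsilon\le1$ there is a convex function $U\in C^\infty(Z)$ such that $|U_P|\le C\varepsilon^{-\eta}$ and $|U_t|\le C\varepsilon^{1-\eta}$ everywhere, and*

$$B_z(h_1,h_2)\le D^2U(z)[h_1]+D^2U(z)[h_2]\quad\text{for all } z\in T(R,\varepsilon).\tag{2.6}$$

**Proof.** For $\varepsilon$ bounded away from zero, take $U=C\sqrt{1+|z|^2}$. For small $\varepsilon$, choose $R'$, independent of $\varepsilon$, such that $T(R',\varepsilon)$ contains the $\varepsilon$-neighborhood of $T(R,\varepsilon)$. Apply Theorem 2.1 with $R'$. Let $\varrho$ be a smooth probability density supported in the $\varepsilon$-ball and bounded by $C\varepsilon^{-N}$.

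If $z\in T(R,\varepsilon)$, then by (a) at least half of the mass of $\varrho(z-\cdot)$ lies in $\bigcup O_i$. Moving $z$ by $\varepsilon$ changes $B_z(h_1,h_2)$ by at most $C\varepsilon|h_1||h_2|$. Since the second derivatives of the $U_i$ are positive semidefinite measures, the function

$$U=2\,\varrho*\sum_iU_i+C\varepsilon\sqrt{1+|z|^2}$$

has the required properties.

**Lemma 2.1.** *Let $g:R^N\to R^N$ be a polynomial mapping with bounded degree and coefficients, and let $\Delta_j$ be the sum of the squares of the minors of order $j$ of $Dg$. Suppose that $0<\delta\le1$, $u_0\in I$ and $\Delta_j(u_0)\ge\delta^2\max_I\Delta_j>0$ for all $j$. Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $Dg(u_0)$. Then there is an analytic mapping $\Gamma$ of a ball $|\xi|<\delta/C$ into $R^N$, with $\Gamma(0)=u_0$, such that*

*(a) $D\Gamma(0)$ is orthogonal and $\|D\Gamma(\xi)-D\Gamma(0)\|\le\frac12$;*

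*(b) the vectors $\sigma_i^{-1}\partial_i(g\circ\Gamma)(0)$ are orthonormal;*

*(c) if $\varphi$ is a polynomial with $d\varphi=\langle\omega,dg\rangle$, where $\omega$ is a polynomial mapping with bounded degree and coefficients, then*

$$|\partial_i(\varphi\circ\Gamma)|\le C\sigma_i,\qquad|\partial_i\partial_j(\varphi\circ\Gamma)|\le C\delta^{-1}\min(\sigma_i,\sigma_j).$$

**Proof.** After isometries of the two spaces, $u_0=0$ and $Dg(0)=\mathrm{diag}(\sigma_i)$. Put $\pi_j=\sigma_1\cdots\sigma_j$. Each minor of order $j$ is a polynomial of bounded degree, and is at most $C\delta^{-1}\pi_j$ in absolute value on a unit cube containing 0. Hence on a complex ball of radius $\delta/C$ it differs from its value at 0 by at most $\pi_j/2$. On this ball all minors of order $j$ are at most $2\pi_j$ in absolute value, and the leading principal minor $d_j$ satisfies $|d_j|\ge\pi_j/2$.

Put $d_0=1$, and define holomorphic vector fields $Y_j$ by

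$$Y_j\varphi=\frac1{d_{j-1}}\det\frac{\partial(g_1,\dots,g_{j-1},\varphi)}{\partial(u_1,\dots,u_j)}.$$

Their coefficients are bounded, $Y_j(0)=\partial/\partial u_j$, and $|Y_jg|\le C\sigma_j$. Using their flows, set

$$\Gamma(\xi)=e^{\xi_NY_N}\circ\dots\circ e^{\xi_1Y_1}(0).$$

This mapping is holomorphic and bounded by $C\delta$ on a polydisc of radius $\delta/C$. It is real at real points, and $D\Gamma(0)$ is the identity. This gives (b), and Cauchy's inequalities give (a) on a smaller ball.

For $\varphi$ as in (c) we have $|Y_j\varphi|\le C\sigma_j$. Therefore $\varphi\circ\Gamma=\varphi(0)+\sum\varphi_j$, where

$$\varphi_j=\varphi\circ\Gamma(\xi_1,\dots,\xi_j,0,\dots,0)-\varphi\circ\Gamma(\xi_1,\dots,\xi_{j-1},0,\dots,0)$$

depends only on $\xi_1,\dots,\xi_j$ and is bounded by $C\delta\sigma_j$ on the polydisc. Cauchy's inequalities now give (c).

## §3. MEAN NUMBER OF EXTREMALS AND MEAN BETTI NUMBERS IN FINITE-DIMENSIONAL SPACES

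**Theorem 3.1.** *Let $\Omega=[0,1]^n$, $s>\max(n,2)$ and $F\in\mathcal F^s(\Omega,\Lambda)$. Let $S$ be of class $C^2$ near $\Omega$, with first and second derivatives bounded by $\Lambda$. Then*

*(a) for $0\le\gamma<\dfrac{s-n}{s-1}$,*

$$\int_{R^m}\int_{|v|\le1}\ \sum_{(x,\psi)\in E(y,v)}(1+|\psi|)^\gamma\,dv\,dy\le C(n,m,s,\gamma,\Lambda);\tag{3.1}$$

*(b) for almost every $y$ there is no abnormal extremal in $\Omega$.*

*Consequently the number of all extremals of (1.1) in $\Omega$, integrated over $y\in R^m$ and $|v|\le1$, is at most $C(n,m,s,\Lambda)$. For almost every such $(y,v)$, the multipliers of each of these extremals are unique up to a positive factor.*

**Proof.** The last two assertions follow from (a) and (b), because the vectors $\psi$ corresponding to a given $x$ and to $\lambda=1$ form a convex set. The pairs with $\psi=0$ satisfy $\nabla S(x)=v$ and $|y|\le\Lambda$. By the area formula they contribute at most $C\int_\Omega|\det\nabla^2S|$ to (3.1), and we disregard them.

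*Step 1. Interpolation.* After a permutation and a change of sign of the coordinates in $R^m$, a nonzero $\psi$ has the form $\rho\,(p,1)$ with $\rho>0$ and $p\in[-1,1]^{m-1}$. It is enough to treat one of these $2m$ cases.

Fix nodes $t^i\in[0,1]^n$ at which interpolation in $\mathcal P$ is uniquely solvable, with Lagrange polynomials $L_i$. For a subcube $x^0+r[0,1]^n$, $r\le1$, put $\varepsilon=r^s$ and

$$f(t,p)=c((p,1),x^0+rt),\qquad P_p=\sum_if(t^i,p)L_i,\qquad e(t,p)=f(t,p)-P_p(t).$$

Since interpolation reproduces Taylor polynomials of degree $l$,

$$|P_p|\le C,\qquad|e|+|e_t|+|e_{tt}|\le C\varepsilon\quad\text{for } t\in[0,1]^n.\tag{3.2}$$

*Step 2. Proof of (a) when $c$ is of class $C^\infty$ for $\psi\ne0$.* In this step $\Omega$ may be any cube with side between 1 and 2. Put

$$\Phi(x,\psi)=\big(\nabla S(x)-c_x(\psi,x),\ c_\psi(\psi,x)\big).$$

Conditions (1.2) with $\lambda=1$ say that $\Phi(x,\psi)=(v,y)$. By the area formula we must estimate

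$$\int(1+|\psi|)^\gamma\,|\det D\Phi|\,dx\,d\psi\quad\text{over the set } |\nabla S-c_x|\le1.\tag{3.3}$$

For bounded $\psi$, the function $S(x)-c(\psi,x)+C|x|^2$ is convex in $x$ and concave in $\psi$. Hence there is a constant $\kappa$ such that, for $u=(x,\psi)$ and $\tilde u$ in this range,

$$\langle\Phi(u)+\kappa u-\Phi(\tilde u)-\kappa\tilde u,\ u-\tilde u\rangle\ge|u-\tilde u|^2.\tag{3.4}$$

Lemma 3.1, proved below, gives $|\det D\Phi|\le C|\det(D\Phi+\kappa\,\mathrm{Id})|$. The mapping $\Phi+\kappa\,\mathrm{Id}$ is injective and has a bounded image. So the part $\rho\le1$ of (3.3) is bounded.

Now fix $\rho\ge1$. Divide $\Omega$ into equal cubes of side $r$, where $1/(C\rho)\le r^{s-1}\le1/\rho$, and consider one of them. On the set in (3.3) we have $|f_t|\le Cr/\rho\le C\varepsilon$. By (3.2), $(P_p,t)\in T(R,\varepsilon)$ there, for a constant $R$.

Homogeneity gives $c_{\psi\psi}\psi=0$ and $c_{x\psi}\psi=c_x$. Replacing the last basis vector of $R^m$ by $(p,1)$, we find

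$$|\det D\Phi|=\rho^{n-m}r^{-2n}|\det\mathcal D|,\qquad
\mathcal D=\begin{pmatrix}r^2\rho^{-1}\nabla^2S-f_{tt}&-f_{tp}&-f_t\\ f_{pt}&f_{pp}&0\\ f_t^{\top}&0&0\end{pmatrix}.\tag{3.5}$$

We shall compare $\mathcal D$ with the derivative of an injective mapping having a small image. Take $U$ from Corollary 2.1 and put

$$\Sigma(p)=\sum_if(t^i,p),\qquad W(t,p)=U(P_p,t)+C_1\varepsilon^{-\eta}\Sigma(p)+C_1\varepsilon|t|^2+|p|^2,$$

$$\Xi(t,p)=(-e_t,\ e_p)+\nabla W.$$

For $h=(\dot t,\dot p)$ let $\dot P$ be the derivative of $P_p$ in the direction $\dot p$. Each $f(t^i,\cdot)$ is convex, so the second derivative of $P_p$ in this direction has norm at most $C\,D^2\Sigma[\dot p]$. For large $C_1$ it follows that

$$D^2W[h]\ge D^2U(P_p,t)[(\dot P,\dot t)]+\tfrac12C_1D^2\Sigma[\dot p]+C_1\varepsilon|\dot t|^2+|\dot p|^2.\tag{3.6}$$

Also $e_{pp}\ge-C\,D^2\Sigma$, since $f(t,\cdot)$ is convex. The mixed derivatives of $e$ cancel in $\langle D\Xi\,h,h\rangle$. Hence, by (3.2) and (3.6), for large $C_1$,

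$$\langle D\Xi\,h,h\rangle=-e_{tt}[\dot t]+e_{pp}[\dot p]+D^2W[h]\ge\tfrac12D^2W[h]$$

on the whole of $[0,1]^n\times[-1,1]^{m-1}$. So $\Xi$ is injective there. Its first $n$ components are bounded by $C\varepsilon^{1-\eta}$ and the others by $C\varepsilon^{-\eta}$. Therefore

$$\int|\det D\Xi|\,dt\,dp\le C\varepsilon^{n-(n+m)\eta}.\tag{3.7}$$

At a point of the set in (3.3), apply Lemma 3.1 to the block-diagonal matrices $\mathcal M=D\Xi\oplus(\varepsilon)$ and $\mathcal Q=\frac12D^2W\oplus(\varepsilon)$, with $\mathcal B=\mathcal D-\mathcal M$. The matrix $\mathcal B$ is made up of the following terms.

1. The matrix $-\big(D^2W\oplus(\varepsilon)\big)$.
2. The blocks $r^2\rho^{-1}\nabla^2S$ and $\pm f_t$. They are bounded by $C\varepsilon$.
3. The $tt$, $tp$ and $pt$ blocks of second derivatives of $P_p(t)$, taken with signs. They are controlled by (2.6).
4. The block $\sum L_i(t)f_{pp}(t^i,p)$. It lies between $-C\,D^2\Sigma$ and $C\,D^2\Sigma$.

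By (3.6), each of these terms satisfies the hypothesis of the lemma on $\mathcal B$ with a bounded constant. Thus

$$|\det\mathcal D|\le C\varepsilon\,|\det D\Xi|.\tag{3.8}$$

We have $dx\,d\psi=r^n\rho^{m-1}dt\,dp\,d\rho$ and $\varepsilon/r\le1/\rho$. By (3.5), (3.7) and (3.8), the integral of $|\det D\Phi|$ over one cube and over $p$ contributes, per unit of $\rho$, at most

$$C\rho^{n-1}r^{-n}\varepsilon^{n+1-(n+m)\eta}\le C\rho^{-1}\varepsilon^{1-(n+m)\eta}.$$

There are at most $Cr^{-n}$ cubes. The part $\rho\ge1$ of (3.3) is therefore at most

$$C\int_1^\infty\rho^{\,\gamma-1-\frac{s-n-s(n+m)\eta}{s-1}}\,d\rho,$$

which is finite for sufficiently small $\eta$.

*Step 3. Proof of (a) in general.* Take the mappings $F_j$ of Lemma 3.2 below. Step 2 applies to them on a cube slightly larger than $\Omega$, with a constant independent of $j$. By part (b) of that lemma, for almost every $(y,v)$ the sum in (3.1) over $\psi\ne0$ is at most the lower limit of the corresponding sums for $F_j$. Fatou's lemma gives (a).

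*Step 4. Proof of (b).* Divide $\Omega$ into cubes of small side $r$, and fix one of them. Index by $\alpha$ all triples $(t_\alpha,p_\alpha,y_\alpha)$ such that $x^0+rt_\alpha$ lies in this cube and, with $\psi_\alpha=(p_\alpha,1)$ and $y_\alpha$, satisfies (1.2) for $\lambda=0$. Write $P_\alpha=P_{p_\alpha}$.

By (3.2), the $\varepsilon$-ball about $(P_\alpha,t_\alpha)$ lies in $T(R,\varepsilon)$ for a constant $R$. By Theorem 2.1(a), it contains a point $z_\alpha$ of some $O_i$. We divide the triples into at most $C\varepsilon^{-\eta}$ classes according to $i$, and consider one class. The affine functions

$$\omega_\alpha(P)=U_i(z_\alpha)-U_i(0)+\partial_PU_i(z_\alpha)(P-P_\alpha)$$

have bounded coefficients. Parts (b) and (d) of Theorem 2.1, together with (3.2), give

$$|f(t_\alpha,p_\beta)-f(t_\beta,p_\beta)|\le\omega_\beta(P_\beta)-\omega_\alpha(P_\beta)+C\varepsilon.\tag{3.9}$$

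Adding the same function $C\sum_jP(t^j)$ to all $\omega_\alpha$ does not affect (3.9). We may therefore assume that

$$\omega_\alpha(P)=w_\alpha^0+\sum_jw_\alpha^jP(t^j),\qquad |w_\alpha^0|\le C,\quad 0\le w_\alpha^j\le C.$$

Let $\zeta_\alpha^j$ maximize $\langle\psi_\alpha,\cdot\rangle$ on $F(x^0+rt^j)$, and put $\zeta_\alpha=(0,\dots,0,w_\alpha^0)+\sum_jw_\alpha^j\zeta_\alpha^j$. Then

$$\langle\psi_\beta,\zeta_\alpha-\zeta_\beta\rangle\le\omega_\alpha(P_\beta)-\omega_\beta(P_\beta),\qquad\langle\psi_\beta,y_\alpha-y_\beta\rangle\le f(t_\alpha,p_\beta)-f(t_\beta,p_\beta).$$

Let $G_1$ and $G_2$ be the closed convex hulls of the points $y_\alpha+\zeta_\alpha$ and of the points $\zeta_\alpha$. By (3.9), the points $y_\beta+\zeta_\beta$ and $\zeta_\beta$ maximize $\langle\psi_\beta,\cdot\rangle$ on $G_1$ and $G_2$, respectively, to within $C\varepsilon$. By Lemma 3.3 below, their differences $y_\beta$ form a set of volume at most $C\varepsilon$.

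Summing over classes and cubes, we see that the vectors $y$ admitting an abnormal extremal form a set of volume at most $Cr^{s(1-\eta)-n}$. For small $\eta$ this tends to zero with $r$. The theorem is proved.

**Theorem 3.2.** *Let $\Omega=[0,D]^n$, where $D$ is a positive integer, let $s>\max(n,2)$ and $F\in\mathcal F^s(\Omega,\Lambda)$. Put $X_y=\{x\in\Omega:y\in F(x)\}$. Then*

$$\int_{R^m}\mathrm b(X_y)\,dy\le C(n,m,s,\Lambda)\,D^n.$$

**Proof.** Let $X_y^j$ be the corresponding sets for the mappings $F_j$ of Lemma 3.2. They decrease to $X_y$. By the continuity of Čech cohomology, $\mathrm b(X_y)\le\liminf\mathrm b(X_y^j)$. By Fatou's lemma it suffices to treat $F_j$.

The set $X_y^j$ is given in $\Omega$ by the inequality

$$d(x,y)=\max_{|\psi|=1}\big(\langle\psi,y\rangle-c^{F_j}(\psi,x)\big)\le0.$$

Near the zeros of $d$ the maximum is attained at a unique, nondegenerate point $\psi$. So $d$ is of class $C^\infty$ there, with $d_y=\psi\ne0$ and $d_x=-c_x^{F_j}(\psi,x)$. By Sard's theorem, for almost every $y$, zero is a regular value of the restriction of $d(\cdot,y)$ to each face of $\Omega$. Then the gradients of the active constraints are linearly independent at each point of $X_y^j$.

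By Sard's theorem again, for almost every $v$ the Kuhn–Tucker points of $-\langle v,x\rangle$ on $X_y^j$ are nondegenerate. Under these conditions the Morse inequalities [17] state that $\mathrm b(X_y^j)$ is at most the number of Kuhn–Tucker points.

A Kuhn–Tucker point is either a vertex of $\Omega$ or lies in the relative interior of a face of positive dimension, possibly $\Omega$ itself. In the second case it satisfies (1.2) for the restriction of $F_j$ to that face, with $S=0$, $\lambda=1$ and $v$ replaced by its projection. Each face is a union of at most $D^n$ unit cubes, to which Theorem 3.1(a) applies. Also $X_y^j$ is empty for $|y|>2\Lambda+1$. Integration over $y$ and $|v|\le1$ completes the proof.

**Corollary 3.1.** *Let $F$ have non-empty convex compact values on $[-1,1]^n$, and let each $c(\psi,\cdot)$ be a polynomial of degree at most $D$ in each variable, $D\ge1$. Let $Y$ be the convex hull of the range of $F$. Then*

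$$\int_{R^m}\mathrm b\big(\{x\in[-1,1]^n:y\in F(x)\}\big)\,dy\le C(n,m)\,D^n\,\mathrm{vol}\,Y.$$

**Proof.** We may assume that $\mathrm{vol}\,Y>0$. The assertion is invariant under affine transformations of $R^m$, so by John's theorem we may assume that $Y$ lies between the balls of radii 1 and $m$ about the origin.

The substitution $x_i=\cos(\pi\xi_i/D)$ is a homeomorphism of $[0,D]^n$ onto $[-1,1]^n$. For $|\psi|\le1$ it turns $c(\psi,\cdot)$ into a trigonometric polynomial bounded by $m$, with frequencies at most $\pi$ in each variable. By Bernstein's inequality, its partial derivatives of order $j$ are bounded by $m\pi^j$. It remains to apply Theorem 3.2 with $s=n+2$.

The inequality stated in the introduction is the case $F(x)=f(x)-G$.

**Example 3.1.** The order $D^n$ is exact. Take $m=1$ and $F(x)=\{\prod_iT_D(x_i)\}$, where $T_D$ is the Chebyshev polynomial. In the variables $\xi$ the product is $\prod\cos\pi\xi_i$. For $0<|y|<1$ its level set has at least $D^n/2$ components.

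**Example 3.2.** Let $\beta\ge0$ be a smooth radial function supported in the unit ball, with maximum 1 and no critical values in $(0,1)$. Let $0<s'<n$ and $r_i=r_0\,i^{-1/s'}$. Since $\sum i^{-n/s'}<\infty$, for small $r_0$ the unit cube contains disjoint closed balls with centers $x_i$ and radii $r_i$. Put

$$g(x)=\sum_ir_i^s\,\beta\big((x-x_i)/r_i\big),\qquad F(x)=\{g(x)\},\qquad S=0.$$

Then $F\in\mathcal F^s([0,1]^n,\Lambda)$ for some $\Lambda$. For $0<y<r_i^s$ the $i$-th ball contains a component of the admissible set, and an extremal with $\lambda=1$ and $|\psi|\ge|v|\,r_i^{1-s}/C$.

If $2<s<n$, take $s'=s$. Since $\sum r_i^s=\infty$, the mean numbers of extremals and of components are infinite. If $s>\max(n,2)$ and $\gamma$ is slightly larger than $(s-n)/(s-1)$, take $s'=s-\gamma(s-1)$. Then the integral (3.1) diverges. So the restrictions $s>n$ and $\gamma<(s-n)/(s-1)$ cannot be relaxed, except possibly to equalities.

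**Remark 3.1.** For $2<s<n$ and the same $g$, the mapping $x\mapsto[g(x)-1,g(x)]$ also has infinite means, although it has a quadratic local section through every point of its graph. Smoothness of local sections therefore cannot replace smoothness of the support function in these theorems.

It remains to prove the three lemmas used above.

**Lemma 3.1.** *Let $\mathcal M,\mathcal B$ be square matrices of order $d$, and $\mathcal Q$ a positive definite quadratic form. Suppose that*

$$\langle\mathcal Mh,h\rangle\ge\mathcal Q(h),\qquad|\langle\mathcal Bh_1,h_2\rangle|\le C_0\big(\mathcal Q(h_1)+\mathcal Q(h_2)\big)$$

*for all $h,h_1,h_2$. Then $|\det(\mathcal M+\mathcal B)|\le(1+2C_0)^d|\det\mathcal M|$.*

**Proof.** Write both bilinear forms in a basis orthonormal for $\mathcal Q$. Then $\|\mathcal M^{-1}\|\le1$ and $\|\mathcal B\|\le2C_0$, so that $\|\mathrm{Id}+\mathcal M^{-1}\mathcal B\|\le1+2C_0$.

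**Lemma 3.2.** *Let $F\in\mathcal F^s(\Omega,\Lambda)$, and let $S$ be of class $C^2$ near $\Omega$. On a slightly larger concentric cube $\Omega'$ there are mappings $F_j\in\mathcal F^s(\Omega',2\Lambda+1)$, with support functions $c_j$, such that*

*(a) $F_j(x)$ decreases to $F(x)$, $c_j$ is of class $C^\infty$ for $\psi\ne0$, and $c_j-4^{-j}|\psi|$ is convex in $\psi$;*

*(b) for almost every $(y,v)$, each $(x,\psi)\in E(y,v)$ with $\psi\ne0$ is the limit of pairs $(x_j,\psi_j)$ which, for all large $j$, satisfy (1.2) for $F_j$ with $\lambda=1$ and the same $y,v$.*

**Proof.** Average $c(H\psi,x-x')$ with a smooth density over matrices $H$ near the identity and vectors $x'$ near zero. Choose the density so that the result differs from $c$ by at most $\frac124^{-j}|\psi|$, and add $4^{-j}|\psi|$. This gives (a). Moreover, $c_j\to c$ and $\partial_xc_j\to c_x$ uniformly on bounded sets.

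Define $\Phi_j$ and $\Phi$ as in Step 2 above. For $\Phi$, the symbol $c_\psi$ now means the set of maximizers of $\langle\psi,\cdot\rangle$ on $F(x)$. If $u_j\to u$, then every limit point of $\Phi_j(u_j)$ belongs to $\Phi(u)$.

It suffices to prove (b) for pairs $u=(x,\psi)$ in a fixed open ball $O\subset\mathrm{int}\,\Omega'\times(R^m\setminus\{0\})$. On $O$, inequality (3.4) holds with one $\kappa$ for all $\Phi_j$ and all elements of $\Phi$. Hence $\Phi+\kappa\,\mathrm{Id}$ has an inverse $J$ with Lipschitz constant 1, defined on the image $O^*$ of $O$.

Let $\zeta_0\in O^*$ and $u_0=J(\zeta_0)$, and take a small sphere $|u-u_0|=\rho$. By (3.4) and compactness, for large $j$ we have on this sphere

$$\langle\Phi_j(u)+\kappa u-\zeta_0,\ u-u_0\rangle\ge\rho^2/2.$$

By Brouwer's theorem, the equation $\Phi_j(u)+\kappa u=\zeta$ has a solution $J_j(\zeta)$ inside the sphere whenever $|\zeta-\zeta_0|<\rho/2$. The mappings $J_j$ have Lipschitz constant 1. Passing to the limit, we see that $O^*$ is open and that $J_j\to J$ uniformly near $\zeta_0$.

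Put $\Theta=\mathrm{Id}-\kappa J$ and $\omega=(v,y)$. If $\omega\in\Phi(u)$, then $\Theta(\omega+\kappa u)=\omega$. The mapping $\Theta$ is Lipschitz. By Rademacher's theorem and the area formula, for almost every $\omega$ it has an invertible derivative at every point of $\Theta^{-1}(\omega)$. Its local degree at such a point is $\pm1$. Hence for large $j$ there are solutions $\zeta_j$ of $\zeta-\kappa J_j(\zeta)=\omega$ converging to $\omega+\kappa u$. The points $J_j(\zeta_j)$ are the pairs required in (b).

The last lemma is a uniform version of an estimate in [10]. Its proof is the cap covering argument of [13].

**Lemma 3.3.** *Let $G_1,G_2$ be convex compact subsets of the ball of radius $R$ in $R^m$, and let $0<\varepsilon\le1$. Consider all differences $z_1-z_2$ such that, for some unit vector $\psi$, each $z_j\in G_j$ maximizes $\langle\psi,\cdot\rangle$ on $G_j$ to within $\varepsilon$. These differences form a set of volume at most $C(m,R)\,\varepsilon$.*

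**Proof.** Let $G$ be the sum of $G_1$, $G_2$ and the unit ball. Denote by $G(\psi,\rho)$ the set of points maximizing $\langle\psi,\cdot\rangle$ on $G$ to within $\rho$, and similarly for $G_1,G_2$. Put $H_\psi=G(\psi,2\varepsilon)$, $D_\psi=H_\psi-H_\psi$ and $\kappa=1/(4m)$. By John's theorem, $x_\psi+2\kappa D_\psi\subset H_\psi$ for some $x_\psi$.

Choose a maximal disjoint family of sets $x_{\psi_i}+\kappa D_{\psi_i}$. They lie in $G$ within $2\varepsilon$ of its boundary, so that $\sum\mathrm{vol}\,D_{\psi_i}\le C\varepsilon$.

Given $\psi$, the set $x_\psi+\kappa D_\psi$ meets some $x_{\psi_i}+\kappa D_{\psi_i}$ at a point $w$. Since $w\in H_{\psi_i}$ and $w+\kappa D_\psi\subset G$, we have $|\langle\psi_i,\cdot\rangle|\le2\varepsilon/\kappa$ on $D_\psi$. As $H_\psi\subset w+D_\psi$, it follows that $H_\psi\subset G(\psi_i,2\nu\varepsilon)$, where $\nu=1+1/\kappa$.

For $z_1,z_2,\psi$ as in the statement, $z_1+z_2+\psi\in H_\psi$. Therefore $z_j\in G_j(\psi_i,2\nu\varepsilon)$ for $j=1,2$. The sum of these two sets lies in a translate of $G(\psi_i,4\nu\varepsilon)$, hence in a translate of $2\nu H_{\psi_i}$. Their difference thus lies in a translate of $2\nu D_{\psi_i}$. Summation over $i$ proves the lemma.

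## §4. THE MEAN NUMBER OF EXTREMALS OF A DISCRETE INCLUSION

Let $K\ge1$. We take the process of [2, §4] and translate each of its constraints:

$$x(k+1)+a_i(k)\in A_i^k(x(k)),\qquad k=0,\dots,K-1;\ \ i=1,2,\tag{4.1}$$

$$b_i(k)\in B_i^k(x(k)),\qquad k=0,\dots,K;\ \ i=1,2.\tag{4.2}$$

Here $x(k)\in R^n$, and any of the constraints may be absent. Let $y$ be the vector formed by all $a_i(k)$ and $b_i(k)$. Let $X_y$ be the set of trajectories satisfying (4.1), (4.2) and lying in $\Omega=[0,1]^n$ for all $k$.

The criterion takes values in $R^d$, ordered by a convex cone $M$ containing $e=(0,\dots,0,1)$. Its last component is perturbed by a linear function, so that the criterion is

$$\sum_{k=0}^KQ_v(k,x(k)),\qquad Q_v(k,x)=Q(k,x)-\langle v(k),x\rangle e.$$

**Definition 4.1.** A trajectory in $X_y$ satisfies the support principle if there are vectors $\psi_i(k)$, $\varphi_i(k)$ and $\mu$, not all zero, such that $\langle\mu,\cdot\rangle\le0$ on $M$ and

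$$c^{A_i^k}(\psi_i(k),x(k))=\langle\psi_i(k),x(k+1)+a_i(k)\rangle,\qquad c^{B_i^k}(\varphi_i(k),x(k))=\langle\varphi_i(k),b_i(k)\rangle,$$

$$\sum_i\psi_i(k-1)=\frac{\partial}{\partial x}\Big[\sum_i\big\{c^{A_i^k}(\psi_i(k),x)+c^{B_i^k}(\varphi_i(k),x)\big\}+\langle\mu,Q_v(k,x)\rangle\Big]_{x=x(k)}$$

for all $k$. Terms containing $\psi_i(-1)$ or $\psi_i(K)$ are omitted.

For $d>1$ such trajectories usually form families with $d-1$ parameters. We therefore denote by $\mathcal N(y,z,v)$ the number of those for which the first $d-1$ components of the criterion equal a given $z\in R^{d-1}$. For $d=1$ the variable $z$ is absent, and $\mathcal N$ counts all of them.

**Theorem 4.1.** *Let $s>n(K+1)$, and let the mappings $A_i^k$, $B_i^k$ and $x\mapsto\{Q(k,x)\}$ belong to $\mathcal F^s(\Omega,\Lambda)$. Then*

$$\iint\int_{|v|\le1}\mathcal N(y,z,v)\,dv\,dz\,dy\le C,\qquad\int\mathrm b(X_y)\,dy\le C,$$

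*where $C$ depends only on $K,s,\Lambda$ and the dimensions of the spaces. For almost every $(y,z,v)$ with $|v|\le1$, the multipliers of each trajectory counted by $\mathcal N$ are unique up to a positive factor and satisfy $\langle\mu,e\rangle<0$.*

**Proof.** Let $\tilde x=(x(0),\dots,x(K))$, and write $\sum_kQ(k,x(k))=(S'(\tilde x),S(\tilde x))\in R^{d-1}\times R^1$. Put

$$F_0(\tilde x)=\prod_{i,k}\big[A_i^k(x(k))-x(k+1)\big]\times\prod_{i,k}B_i^k(x(k)),\qquad F(\tilde x)=F_0(\tilde x)\times\{S'(\tilde x)\}.$$

The support function of a product is the sum of the support functions of the factors. Hence $F_0$ and $F$ belong to $\mathcal F^s([0,1]^{n(K+1)},C)$. A trajectory counted by $\mathcal N$ satisfies (1.2) for $F$ and the right-hand side $(y,z)$, with $\lambda=-\langle\mu,e\rangle\ge0$. It remains to apply Theorem 3.1 to $F$ and Theorem 3.2 to $F_0$.

**Remark 4.1.** The theorem covers systems $x(k+1)\in f_k(x(k))+G_k$ with phase constraints $g_k(x(k))\in G_k'$, where $f_k,g_k$ are of class $C^s$ and $G_k,G_k'$ are arbitrary convex compact sets. These sets enter the bound only through the radius of a ball containing them. For polyhedra, in particular, the bound is independent of the number of faces. We have not estimated its growth with $K$.

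## REFERENCES

1. Boltianskii V.G. A support principle in optimal control problems. Differentsialnye uravneniya, N°8 (1973), 1363–1370 (in Russian).

2. Phạm Hữu Sách. A support principle for a discrete inclusion with a vector-valued criterion function. Acta Math. Vietnamica, Vol. 4, N°2 (1979).

3. Spingarn J.E., Rockafellar R.T. The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res., Vol. 4 (1979), 425–430.

4. Pataki G., Tunçel L. On the generic properties of convex optimization problems in conic form. Math. Program., Vol. 89 (2001), 449–457.

5. Ioffe A.D. A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl., Vol. 335 (2007), 882–901.

6. Drusvyatskiy D., Ioffe A.D., Lewis A.S. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim., Vol. 26 (2016), 513–534.

7. Milnor J. On the Betti numbers of real varieties. Proc. Amer. Math. Soc., Vol. 15 (1964), 275–280.

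8. Yomdin Y., Comte G. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer, 2004.

9. Buhovsky L., Payette J., Polterovich I., Polterovich L., Shelukhin E., Stojisavljević V. Coarse nodal count and topological persistence. arXiv:2206.06347.

10. Fu J.H.G., Pokorný D., Rataj J. Kinematic formulas for sets defined by differences of convex functions. Adv. Math., Vol. 311 (2017), 796–832.

11. Minty G.J. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., Vol. 29 (1962), 341–346.

12. Yomdin Y. Volume growth and entropy. Israel J. Math., Vol. 57 (1987), 285–300.

13. Ewald G., Larman D.G., Rogers C.A. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika, Vol. 17 (1970), 1–20.

14. Gromov M. Entropy, homology and semialgebraic geometry. Astérisque, Vol. 145–146 (1987), 225–240.

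15. Pila J., Wilkie A.J. The rational points of a definable set. Duke Math. J., Vol. 133 (2006), 591–616.

16. Wongkew R. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math., Vol. 159 (1993), 177–184.

17. Jongen H.Th., Jonker P., Twilt F. Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht, 2000.
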